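# Recovering Latent Treatments under Unknown Analytic Noise from Finitely Many Instrument Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study instrumental variable (IV) regression with a latent treatment $Z=M_0A+V\in\mathbb R^d$ that is observed through an unknown nonlinear map. Known affine identification results for this model require either a prescribed noise family, such as the Gaussian, or an instrument that ranges over an open set. We remove both requirements. Let $V$ have any positive real-analytic density that vanishes at infinity, and let competing models use any noise law. Suppose that the support of the instrument contains a finite grid whose size depends only on $d$. We prove that $Z$ is then determined exactly up to an invertible linear map plus a periodic function. Consequently, $Z$ is affinely identifiable if and only if the shifts induced by the instrument generate a dense subgroup of $\mathbb R^d$. The same condition characterizes identification of the causal effect up to a constant. No genericity is assumed of the noise, the first stage or the mixing. For almost every first stage, $(d+2)(d+3)/2$ instrument values suffice, and a contrastive objective recovers the treatment.

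## 1 Introduction

When a hidden variable drives both a treatment and an outcome, regression does not measure the effect of one on the other. An instrument resolves this by moving the treatment independently of the confounder. If the treatment is seen only through an image or another nonlinear measurement, the instrument has a second job: it must also reveal the coordinates in which it acts.

Anonymous [2025] shows that it can do so when the first stage is linear and the confounder is an isotropic Gaussian. Lemma 2.2 of that paper recovers the treatment up to an affine map from $d+1$ instrument values. It uses the exponential-family theory of nonlinear independent component analysis (ICA) [Hyvärinen et al., 2019, Khemakhem et al., 2020], which places both the true and the competing model in such a family. Saengkyongam et al. [2024] allow non-Gaussian analytic noise, but need an instrument whose support has interior points. Neither result covers a discrete instrument together with a confounder of unknown distribution.

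We give an exact answer in this case, provided the support contains a grid of fixed size. The same grid works for every positive analytic density that vanishes at infinity. This class includes Gaussians with any nonsingular covariance, their finite mixtures, and multivariate Student and Cauchy laws. The proof studies the transformations that preserve all observed conditional laws. We show that they form a finite group, and then use the topology of finite group actions on $\mathbb R^d$ to show that a bounded number of further shifts makes this group trivial.

## 2 Recovering Latent Treatments under Unknown Noise

### 2.1 Data Generating Process

We observe an instrument $A\in\mathbb R^{d_A}$, features $X\in\mathcal X$ and an outcome $Y\in\mathbb R$, generated by

$$
\mathcal S:\ \begin{cases} Z:=M_0A+V\\ X:=g_0(Z)\\ Y:=f_0(Z)+l(V)+\varepsilon .\end{cases}\tag{1}
$$

Here $V\in\mathbb R^d$ is independent of $A$, the matrix $M_0$ has rank $d$, and $g_0:\mathbb R^d\to\mathcal X$ is a homeomorphism. All of $M_0$, $g_0$ and the law of $V$ are unknown. Write $\mathcal A$ for the support of $A$. The *shift group* $\Gamma\subset\mathbb R^d$ is the additive group generated by the vectors $M_0(a-a')$ with $a,a'\in\mathcal A$.

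We say that the instrument has *depth* $N$ if

$$
a_0+E_1+\dots+E_N\subset\mathcal A \tag{2}
$$

for some $a_0$ and finite sets $E_j\ni0$ such that each $M_0E_j$ spans $\mathbb R^d$. For example, if $M_0u_1,\dots,M_0u_d$ is a basis, the grid

$$
\Big\{\textstyle\sum_i n_iu_i:\ n_i\in\mathbb Z_{\ge0},\ \sum_i n_i\le N\Big\}\tag{3}
$$

has depth $N$ and $\binom{N+d}{d}$ points. The support $\{0,1\}^{d_A}$ has depth $N$ if the columns of $M_0$ contain $N$ disjoint bases.

### 2.2 Identifiability of Latent Treatments

**Definition 2.1 (Affine identifiability).** An *encoder* is a homeomorphism $\phi:\mathcal X\to\mathbb R^d$. It is *compatible* if $\phi(X)-WA$ is independent of $A$ for some matrix $W$. We call $Z$ *affinely identifiable* if $\phi\circ g_0$ is affine for every compatible encoder.

Thus $\phi$ is compatible exactly when $\phi^{-1}$ is the mixing function of some model (1) with the same law of $(A,X)$. The noise law of that competing model is unrestricted. The following assumption concerns the true model only.

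**Assumption 2.2.** $V$ has a positive real-analytic density $p$, and $p(v)\to0$ as $|v|\to\infty$.

**Theorem 2.3 (Main result).** *For every $d$ there is an integer $N(d)$ with the following property. Suppose that Assumption 2.2 holds and that the instrument has depth $N(d)$. Then:*

*(i) An encoder $\phi$ is compatible if and only if*

$$\phi\circ g_0(z)=Rz+\omega(z),$$

*where $R$ is invertible and $\omega$ is continuous with $\omega(z+\gamma)=\omega(z)$ for all $z\in\mathbb R^d$ and $\gamma\in\Gamma$.*

*(ii) $Z$ is affinely identifiable if and only if $\Gamma$ is dense in $\mathbb R^d$.*

*Density of $\Gamma$ is necessary for affine identifiability under every noise law and every support.*

One may take

$$N(d)=2d+1+\big\lfloor\log_2\big(J\,(J!)^d\big)\big\rfloor,\tag{4}$$

where $J=J(d)$ is the Jordan constant in Theorem A.1(c). For Gaussian $V$ with any nonsingular covariance, depth 2 suffices.

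*Proof sketch.* Put $h=\phi\circ g_0$. If a block of instrument values occurs in the support together with its translate by $e$, then $z\mapsto h^{-1}(h(z)+We)-M_0e$ preserves every conditional law in the block. For a block of depth $d$, the likelihood ratios have rank $d$, and a unique continuation argument shows that such symmetries form a finite group. Each further layer shrinks this group, because a lattice of translations cannot normalize a nontrivial finite group of homeomorphisms. The structure of finite groups acting on $\mathbb R^d$ bounds the number of layers independently of $p$. Hence $h(z+M_0e)=h(z)+We$, which gives (i). The full proof is in Appendix A.1.

Theorem 2.3 has no exceptional set. If a null set of first stages is excluded, the depth drops to two.

**Theorem 2.4.** *For every $p$ satisfying Assumption 2.2 there is a Lebesgue null set $\mathcal N_p\subset(\mathbb R^d)^{d+1}$ with the following property. Let $E=\{0,u_1,\dots,u_{d+1}\}$, and suppose that $a_0+E+E\subset\mathcal A$ and $(M_0u_1,\dots,M_0u_{d+1})\notin\mathcal N_p$. Then $Z$ is affinely identifiable.*

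This design consists of a baseline, $d+1$ single doses and all double doses, so it has $(d+2)(d+3)/2$ values. If $d_A\ge d+1$, as in Anonymous [2025], and the $u_i$ are linearly independent, the theorem applies to almost every $M_0$.

For continuous instruments the same method needs less of the noise.

**Proposition 2.5.** *$Z$ is affinely identifiable in each of the following cases:*

*(a) $\mathcal A$ has an interior point and $V$ has a real-analytic density.*

*(b) $\mathcal A=\mathbb R^{d_A}$ and $V$ has an arbitrary law.*

### 2.3 Causal Effect Identifiability

Assume now that $f_0$ and $l$ are continuous, that $Y$ and $\varepsilon$ are integrable, and that $\mathbb E[\varepsilon\mid A,V]=0$. Given a compatible encoder with matrix $W$, the control function method [Newey et al., 1999] seeks continuous $\tilde f,\tilde l$ such that

$$\mathbb E[Y\mid X,A]=\tilde f(\phi(X))+\tilde l(\phi(X)-WA).\tag{5}$$

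**Corollary 2.6.** *Under the hypotheses of Theorem 2.3, the errors $\Delta=\tilde f\circ\phi\circ g_0-f_0$ of the solutions of (5) are exactly the continuous $\Gamma$-periodic functions. The causal effect is therefore identified up to an additive constant if and only if $\Gamma$ is dense. Under the hypotheses of Theorem 2.4, $\Delta$ is constant.*

*Remark 2.7.* A support of $d+1$ points never generates a dense group. Such a support therefore cannot give affine identifiability once the competing noise law is unrestricted. Nor does it identify a general continuous $f_0$, even if $V$ is Gaussian and $Z$ is observed. See Appendix A.2.

**A note on related work.** The closest results compare as follows.

| Result | True noise | Restriction on the competitor | Instrument support |
|---|---|---|---|
| Anonymous [2025], Lemma 2.2 | isotropic Gaussian | prescribed family | $d+1$ points |
| von Kügelgen et al. [2025] | Gaussian | Gaussian | $d+1$ points |
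| Saengkyongam et al. [2024] | analytic, characteristic function without zeros | mean-independent residual | has interior points |
| Theorem 2.3 | Assumption 2.2 | independent residual | $\binom{N(d)+d}{d}+1$ points suffice |
| Theorem 2.4 (almost every $M_0$) | Assumption 2.2 | independent residual | $(d+2)(d+3)/2$ points |

Saengkyongam et al. also assume differentiable Lipschitz maps. On the other hand, they impose only mean independence on the encoder, although their model has independent noise. That weaker constraint cannot suffice on a finite support. It places only finitely many linear conditions on a small, smooth, compactly supported perturbation of the true encoder.

## 3 A Contrastive Objective for Unknown Noise

Anonymous [2025] uses InfoNCE [van den Oord et al., 2018] with a bilinear critic. To accommodate unknown noise, we let the critic be a learned function of the residual:

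$$
\mathcal L(\phi,W,\psi)=-\mathbb E\log\frac{\exp\psi(\phi(X)-WA_1)}{\sum_{i=1}^n\exp\psi(\phi(X)-WA_i)} .\tag{6}
$$

Here $n\ge2$, the pair $(X,A_1)$ is drawn from the model, and $A_2,\dots,A_n$ are independent draws of the instrument. We minimize over matrices $W$, continuous $\psi:\mathbb R^d\to\mathbb R$, and continuous surjections $\phi:\mathcal X\to\mathbb R^d$.

**Theorem 3.1.** *Under the hypotheses of Theorem 2.4, the minimum of (6) is attained, and $\phi\circ g_0$ is an invertible affine map at every minimizer.*

Injectivity of $\phi$ is a conclusion here, so the population objective needs no reconstruction term. The proof is in Appendix A.3.

## 4 Examples

**An explicit case.** Finite groups of homeomorphisms of the plane are cyclic or dihedral, by Kerékjártó's theorem [Kolev, 2006]. So we may take $J(2)=2$ and $N(2)=8$. Let $\mathcal A$ consist of the 45 points of (3) and one more point $\alpha_1u_1+\alpha_2u_2$. By Theorem 2.3 and Kronecker's theorem, for every density in Assumption 2.2, the treatment is affinely identifiable exactly when $1,\alpha_1,\alpha_2$ are linearly independent over $\mathbb Q$.

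**The role of regularity.** Neither analyticity of the noise nor continuity of the encoder can be dropped from Theorem 2.3.

**Proposition 4.1.** *Let $d\ge2$, and fix any finite $\mathcal A$ and any $M_0$.*

*(a) There is a positive $C^\infty$ density vanishing at infinity for which $Z$ is not affinely identifiable.*

*(b) There are a density satisfying Assumption 2.2 and a Borel involution $h$ of $\mathbb R^d$ such that $(A,h(Z))$ has the law of $(A,Z)$, although $h$ does not agree almost everywhere with an affine map.*

Appendix B gives both constructions.

## 5 Discussion and Conclusion

Additive structure in the instrument can replace knowledge of the confounder's distribution. Once the support contains a fixed grid, periodicity is the only obstruction to recovering the treatment and its effect.

The price is a larger support than in the Gaussian theory, and Remark 2.7 shows that some increase is unavoidable. We have not determined the optimal depth, and in general dimension (4) depends on a Jordan constant for which we give no numerical bound. All results concern population distributions. For a finite support, density of $\Gamma$ is not an open condition, so rates of estimation will need quantitative assumptions on the shifts.

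# Appendix

## A Theory

### A.1 Identifiability Proofs

Write $\tau_m(z)=z+m$, and let $P_b$ be the law of $V+b$. For $B\subset\mathbb R^d$ define the group

$$G(B)=\{T\in\operatorname{Homeo}(\mathbb R^d):\ T_\#P_b=P_b\ \text{ for all }b\in B\}.$$

It decreases as $B$ grows, and $G(B+m)=\tau_mG(B)\tau_m^{-1}$.

Assumption 2.2 is in force unless stated otherwise. For finite $B\ni0$ put

$$\lambda_b(z)=\log p(z-b)-\log p(z),\qquad \Lambda_B=(\lambda_b)_{b\in B}.$$

A homeomorphism preserving $P_0$ and $P_b$ preserves $dP_b/dP_0$ almost everywhere. By continuity,

$$\Lambda_B\circ T=\Lambda_B\qquad\text{for all }T\in G(B).\tag{7}$$

We use four known results.

**Theorem A.1.**

*(a) (Newman; see Dress [1969].) There is $c_d>0$ such that every nontrivial finite subgroup of $\operatorname{Homeo}(\mathbb R^d)$ has an orbit of Euclidean diameter at least $c_d$.*

*(b) (Smith; see Bridson and Vogtmann [2011, Theorem 4.7].) If $q$ is prime and $(\mathbb Z/q)^r$ embeds in $\operatorname{Homeo}(\mathbb R^d)$, then $r\le d$.*

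*(c) (Mundet i Riera [2024, Theorem 1.3], applied to $\mathbb R^d$.) There is an integer $J=J(d)$ such that every finite subgroup of $\operatorname{Homeo}(\mathbb R^d)$ has an abelian subgroup of index at most $J$.*

*(d) (Łojasiewicz; see Bierstone and Milman [1988, §2].) A real-analytic subset of an open Euclidean set has a locally finite partition into analytic submanifolds, called strata, such that the frontier of each stratum is a union of strata of lower dimension.*

#### A.1.1 The likelihood ratios have full rank

Let $r(B)$ be the maximal rank of the Jacobian of $\Lambda_B$.

**Lemma A.2.** *Every full-rank lattice $L\subset\mathbb R^d$ contains a finite set $B\ni0$ with $r(B)=d$.*

*Proof.* For $\gamma\in L$ define

$$
w_\gamma(z)=\Big(\frac{p(z-\gamma)}{\max_{\gamma'\in L}p(z-\gamma')}-\frac12\Big)_+,
\qquad
\theta(z)=\frac{\sum_\gamma\gamma\,w_\gamma(z)}{\sum_\gamma w_\gamma(z)}.
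$$

Fix a closed ball $U$. Since $p$ is positive and vanishes at infinity, there is a finite $B\subset L$ containing $0$ such that $p(z-\gamma)<p(z)/2$ for $z\in U$ and $\gamma\notin B$. On $U$ we therefore have $w_\gamma=0$ for $\gamma\notin B$, and

$$w_\gamma=\big(\exp(\lambda_\gamma-\max_{b\in B}\lambda_b)-\tfrac12\big)_+\qquad\text{for }\gamma\in B.$$

The denominator of $\theta$ is at least $1/2$. Hence on $U$ the map $\theta$ is a Lipschitz function of $\Lambda_B$. In particular, $\theta$ is continuous.

We have $\theta(z+\gamma)=\theta(z)+\gamma$ for $\gamma\in L$, so $\theta-\mathrm{id}$ is bounded. Brouwer's theorem, applied to $z\mapsto y+z-\theta(z)$, shows that $\theta$ takes every value $y\in\mathbb R^d$.

Suppose that $r(B)<d$ for all finite $B\subset L$ containing $0$. By the area formula, $\Lambda_B(U)$ has zero $d$-dimensional Hausdorff measure. Then $\theta(U)$ is null for every ball $U$, which contradicts surjectivity. ∎

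**Lemma A.3.** *If $D_1,\dots,D_d$ are finite spanning subsets of $\mathbb R^d$ containing $0$, then $r(D_1+\dots+D_d)=d$.*

*Proof.* Let $\mathbb K$ be the field of fractions of the real-analytic functions on $\mathbb R^d$. Let $S(B)\subset\mathbb K^d$ be the $\mathbb K$-span of the vectors $\nabla\lambda_b-\nabla\lambda_{b'}$ with $b,b'\in B$. If $0\in B$, its dimension is $r(B)$. The operator $(\sigma_mF)(z)=F(z-m)$ is an automorphism of $\mathbb K$. It maps $S(B)$ onto $S(B+m)$ and preserves dimension.

Let $B\ni0$ be finite, let $D\ni0$ be finite and spanning, and suppose that $r(B+D)=r(B)$. For $m\in D$, both $S(B)$ and $S(B+m)$ are subspaces of $S(B+D)$ of full dimension. Therefore

$$\sigma_mS(B)=S(B)\qquad\text{and}\qquad\nabla\lambda_m\in S(B).$$

The vectors $m$ with these two properties form a group, because $\lambda_{m+m'}=\sigma_m\lambda_{m'}+\lambda_m$ and $\lambda_{-m}=-\sigma_{-m}\lambda_m$. This group contains a full-rank lattice. Lemma A.2 gives $r(B)=d$.

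Thus, starting from $B=\{0\}$, each summand $D_j$ raises the rank until it equals $d$. ∎

#### A.1.2 The symmetry group is finite

Elements of $G(B)$ are only continuous, so the identity theorem for analytic maps does not apply to them. The next two lemmas replace it.

**Lemma A.4.** *Let $F:U\to\mathbb R^d$ be analytic on an open box $U$ about the origin, with coordinates $(x,t)\in\mathbb R^{d-1}\times\mathbb R$, and suppose $\det DF\not\equiv0$. Then some point of $U\cap\{t=0\}$ has a neighbourhood $U_0\subset U$ such that $F$ is injective on $U_0\cap\{t>0\}$.*

*Proof.* We use induction on the largest integer $\nu$ such that $t^\nu$ divides $\det DF$. We may move the base point within $\{t=0\}$, shrink the box, and change analytic coordinates in the target. None of these operations changes $\nu$. We may thus assume that $F(\cdot,0)$ has constant rank $k$. By the constant rank theorem, we may also assume that $F_{k+1},\dots,F_d$ vanish on $\{t=0\}$. No component of $F$ vanishes identically.

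*Case $k=d-1$.* Use $(F_1,\dots,F_{d-1},t)$ as source coordinates. Then $F(x,t)=(x,t^ju(x,t))$ with $j\ge1$ and $u(\cdot,0)\not\equiv0$. Move to a point of $\{t=0\}$ where $u\ne0$. In a small box, $\partial_tF_d=t^{j-1}(ju+t\partial_tu)$ has constant nonzero sign for $t>0$. This gives injectivity.

*Case $k\le d-2$.* Exchanging the last two components if necessary, write $F_{d-1}=t^iu$ and $F_d=t^jv$ with $1\le i\le j$ and $u(\cdot,0)\not\equiv0$. Move and shrink so that $u$ has no zeros. Then

$$\tilde F=(F_1,\dots,F_{d-1},F_d/F_{d-1})$$

is analytic, and $\det DF=F_{d-1}\det D\tilde F$. Its order is $\nu-i<\nu$. In particular, this case cannot occur when $\nu=0$. Apply the induction hypothesis to $\tilde F$. On $\{t>0\}$ the value of $F$ determines that of $\tilde F$, so $F$ is injective wherever $\tilde F$ is. ∎

**Lemma A.5 (Unique continuation).** *Let $F:\mathbb R^d\to\mathbb R^d$ be analytic, and let $T$ be a homeomorphism of $\mathbb R^d$ with $F\circ T=F$. If $T$ fixes a point at which $\det DF\ne0$, then $T=\mathrm{id}$.*

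*Proof.* Let $\Sigma=\{\det DF=0\}$, which is nowhere dense. Let $O_1$ be the set of fixed points of $T$ outside $\Sigma$, and let $O_2=\mathbb R^d\setminus(\Sigma\cup O_1)$. The set $O_2$ is open. The set $O_1$ is nonempty, and it is open because $F$ is locally injective off $\Sigma$. It suffices to show that $O_2$ is empty. Suppose it is not.

Stratify $\Sigma$ by Theorem A.1(d), and let $\Sigma'$ be the union of the strata of dimension at most $d-2$. This set is closed and has zero $(d-1)$-dimensional measure, so its complement is connected. The closures of $O_1$ and $O_2$ cover $\mathbb R^d$. They must therefore meet at a point outside $\Sigma'$, and this point lies in $\Sigma$.

In an analytic coordinate box about that point, $\Sigma=\{t=0\}$. Each open half of the box is connected. After a change of sign, $\{t<0\}\subset O_1$ and $\{t>0\}\subset O_2$. By continuity, $T$ fixes the half $\{t\le0\}$ pointwise.

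Take a point $z_0$ and a neighbourhood $U_0$ from Lemma A.4. Since $Tz_0=z_0$, there is $z\in U_0\cap\{t>0\}$ with $Tz\in U_0$. The point $Tz$ cannot lie in $\{t\le0\}$, because $T$ is injective and fixes that half. So both $z$ and $Tz$ lie in $U_0\cap\{t>0\}$, where $F$ is injective. Hence $Tz=z$, contradicting $z\in O_2$. ∎

**Lemma A.6.** *If $r(B)=d$, then $G(B)$ is finite.*

*Proof.* Let $F$ consist of $d$ components of $\Lambda_B$ with $\det DF\not\equiv0$. Choose an open ball $U$ on which $F$ is injective and $\det DF\neq0$. Suppose $T\in G(B)$ and $z,Tz\in U$. Then $Tz=z$ by (7), and $T=\mathrm{id}$ by Lemma A.5. The sets $T(U)$, $T\in G(B)$, are therefore pairwise disjoint. Each has $P_0$-measure $P_0(U)>0$, so $|G(B)|\le1/P_0(U)$. ∎

#### A.1.3 A bounded depth removes all symmetries

The bound in Lemma A.6 depends on $p$. We now obtain a depth that does not.

**Lemma A.7.** *Let $K\subset\operatorname{Homeo}(\mathbb R^d)$ be a finite group with $\tau_m^{-1}K\tau_m\subset K$ for all $m$ in a spanning set. Then $K$ is trivial.*

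*Proof.* The inclusions are equalities because $K$ is finite. Thus a full-rank lattice acts on $K$ by conjugation, and a sublattice of finite index acts trivially. For each $T\in K$, the continuous map $T-\mathrm{id}$ is periodic under this sublattice, and hence bounded. So the orbits of $K$ have uniformly bounded diameter. Conjugating by a dilation makes all diameters smaller than $c_d$. Apply Theorem A.1(a). ∎

**Theorem A.8.** *Let $n=N(d)-1$, with $N(d)$ as in (4). If $D_1,\dots,D_n$ are finite spanning subsets of $\mathbb R^d$ containing $0$, then $G(D_1+\dots+D_n)=\{\mathrm{id}\}$.*

*Proof.* Put $B_j=D_1+\dots+D_j$ and $G_j=G(B_j)$. By Lemmas A.3 and A.6, $G_j$ is finite for $j\ge d$. For $m\in D_{j+1}$ we have $B_j+m\subset B_{j+1}$, so

$$\tau_m^{-1}G_{j+1}\tau_m\subset G_j .\tag{8}$$

*Step 1: bounding the exponent.* Let $\kappa=J!$. For $j\ge d$, let $G_j^\kappa$ be the subgroup generated by the $\kappa$-th powers of elements of $G_j$. By Theorem A.1(c), $G_j$ has an abelian subgroup of index at most $J$. For any $T\in G_j$, two of $\mathrm{id},T,\dots,T^J$ lie in the same coset of this subgroup. So the subgroup contains $T^i$ for some $1\le i\le J$, and hence contains $T^\kappa$. Therefore $G_j^\kappa$ is abelian.

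Fix a prime $q$ and set $K_j=\{T\in G_j^\kappa:T^q=\mathrm{id}\}$. This is a vector space over $\mathbb Z/q$, of dimension at most $d$ by Theorem A.1(b). Conjugation preserves powers and orders, so (8) gives

$$\tau_m^{-1}K_{j+1}\tau_m\subset K_j\qquad(m\in D_{j+1}).$$

Taking $m=0$ shows that $K_{j+1}\subset K_j$. If $K_{j+1}=K_j$, then $K_j$ is trivial by Lemma A.7. So the dimension decreases at each step until it is zero, and $K_{2d}$ is trivial. This holds for every prime $q$, so the finite group $G_{2d}^\kappa$ is trivial.

*Step 2: bounding the order.* By Step 1, an abelian subgroup of $G_{2d}$ has exponent dividing $\kappa$. By Theorem A.1(b), it is generated by at most $d$ elements. Its order is thus at most $\kappa^d$, and Theorem A.1(c) gives $|G_{2d}|\le J\kappa^d$.

*Step 3: descent.* By (8) and Lemma A.7, $G_{j+1}$ is a proper subgroup of $G_j$ whenever $G_j$ is finite and nontrivial. Each such step at least halves the order. Since $n=2d+\lfloor\log_2(J\kappa^d)\rfloor$, we obtain $|G_n|<2$. ∎

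#### A.1.4 From symmetries to encoders

Replacing $(A,V)$ by $(A-a_0,V+M_0a_0)$, we assume from now on that $a_0=0\in\mathcal A$. Let $\phi$ be compatible with matrix $W$, and put $h=\phi\circ g_0$. Let $Q_w$ be the law of $\phi(X)-WA+w$. Define

$$
\mathcal A^*=\{a\in\mathbb R^{d_A}:h_\#P_{M_0a}=Q_{Wa}\},\qquad
H=\{e\in\mathbb R^{d_A}:h\circ\tau_{M_0e}=\tau_{We}\circ h\}.
$$

Compatibility gives $A\in\mathcal A^*$ almost surely. Both laws in the definition of $\mathcal A^*$ are weakly continuous in $a$, so $\mathcal A\subset\mathcal A^*$. The set $H$ is a group, and $\mathcal A^*+H=\mathcal A^*$.

**Lemma A.9.** *The following hold for any law of $V$.*

*(a) If $C\cup(C+e)\subset\mathcal A^*$ and $G(M_0C)$ is trivial, then $e\in H$.*

*(b) If $M_0H$ spans $\mathbb R^d$, then $h(z)=Rz+\omega(z)$, where $R$ is invertible and $\omega$ is continuous and $M_0H$-periodic. This part holds for any continuous surjection $h:\mathbb R^d\to\mathbb R^d$ and any $W$.*

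*Proof.* (a) Let $T=\tau_{M_0e}^{-1}h^{-1}\tau_{We}h$. For $c\in C$, its four factors act as

$$P_{M_0c}\mapsto Q_{Wc}\mapsto Q_{W(c+e)}\mapsto P_{M_0(c+e)}\mapsto P_{M_0c}.$$

So $T\in G(M_0C)$, and $T=\mathrm{id}$.

(b) Choose $e_1,\dots,e_d\in H$ whose images under $M_0$ form a basis, and define $R$ by $RM_0e_i=We_i$. Then $\omega(z)=h(z)-Rz$ is periodic under a full-rank lattice, and hence bounded. For $e\in H$ and $k\in\mathbb Z$,

$$\omega(z+kM_0e)-\omega(z)=k(W-RM_0)e.$$

Boundedness forces the right side to vanish. Finally, the image of $h$ lies within bounded distance of the range of $R$. Since $h$ is onto, $R$ is invertible. ∎

**Proof of Theorem 2.3.** Write $N=N(d)$, and let $\phi$ be compatible. Take $C=E_1+\dots+E_{N-1}$. By (2), Theorem A.8 and Lemma A.9(a), we have $E_N\subset H$.

Next let $C'$ be the sum of $N-1$ copies of $E_N$. Then $C'\subset H$. For every $a\in\mathcal A$, both $C'$ and $C'+a$ therefore lie in $\mathcal A^*$. Theorem A.8 and Lemma A.9(a) now give $a\in H$. Hence $\Gamma\subset M_0H$, and Lemma A.9(b) gives the form stated in (i).

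Conversely, if $h$ has that form, then $h(Z)-RM_0A=RV+\omega(V)$ almost surely. This is independent of $A$, which proves (i).

If $\Gamma$ is dense, every continuous $\Gamma$-periodic function is constant, so $Z$ is affinely identifiable. If $\Gamma$ is not dense, its closure is a proper closed subgroup of $\mathbb R^d$. Then there is $\xi\ne0$ with $\xi\cdot\Gamma\subset\mathbb Z$. For $0<2\pi\delta|\xi|^2<1$, the map

$$h(z)=z+\delta\sin(2\pi\,\xi\cdot z)\,\xi$$

is a nonaffine homeomorphism, and $h\circ g_0^{-1}$ is compatible by the preceding paragraph. This construction uses neither Assumption 2.2 nor the depth. ∎

For nonsingular Gaussian $V$ and any finite spanning $D\ni0$, the map $\Lambda_D$ is affine and injective. So $G(D)$ is trivial by (7), and the same proof works with $N=2$.

#### A.1.5 Depth two and continuous instruments

We use the following fact. If $p(z-\cdot)$ and $p(z'-\cdot)$ are proportional, then $z=z'$. Indeed, integration shows that the constant of proportionality is 1, and a probability density has no nonzero period.

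**Lemma A.10.** *For almost every $m=(m_1,\dots,m_{d+1})\in(\mathbb R^d)^{d+1}$, the set $B=\{0,m_1,\dots,m_{d+1}\}$ generates a dense subgroup of $\mathbb R^d$, and almost every $z$ satisfies*

$$\Lambda_B^{-1}(\Lambda_B(z))=\{z\}.\tag{9}$$

*Proof.* Inside the open set $\{z\ne z'\}$, consider the analytic set

$$\mathcal C=\{(z,z',m):\lambda_{m_i}(z)=\lambda_{m_i}(z')\text{ for }i=1,\dots,d+1\}.$$

For $z\ne z'$, the analytic function $b\mapsto\lambda_b(z)-\lambda_b(z')$ is not identically zero, by the fact above. Each fibre of $\mathcal C$ over $(z,z')$ is therefore a countable union of submanifolds of dimension at most $(d+1)(d-1)$.

Stratify $\mathcal C$. On each stratum, apply the constant rank theorem to the projection onto $(z,z')$ at a point of maximal rank. This bounds the dimension of the stratum by

$$2d+(d+1)(d-1)=d^2+2d-1 .$$

The space of pairs $(z,m)$ has dimension $d^2+2d$, so the projection of $\mathcal C$ to it is null. Fubini's theorem gives (9).

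If the $m_i$ span $\mathbb R^d$ without generating a dense subgroup, the row space of the matrix $(m_1,\dots,m_{d+1})$ contains a nonzero integer vector. Each such vector imposes a nontrivial determinant equation on $m$, so these $m$ form a null set. ∎

**Proof of Theorem 2.4.** Let $\mathcal N_p$ be the exceptional set of Lemma A.10. By (7) and (9), every element of $G(M_0E)$ is the identity almost everywhere, and hence everywhere. Lemma A.9(a) with $C=E$ gives $E\subset H$. Thus $M_0H$ is dense, and $h$ is affine by Lemma A.9(b). ∎

**Proof of Proposition 2.5.** (a) After shifting, choose an open ball $C$ about $0$ with $C+C\subset\mathcal A$. Let $T\in G(M_0C)$. The zero set of $p$ is null and nowhere dense. On the dense open set where $p(z)p(Tz)>0$, the argument for (7) gives

$$p(Tz-b)/p(Tz)=p(z-b)/p(z)\qquad(b\in M_0C).$$

Since $M_0C$ is open, analyticity extends this to all $b\in\mathbb R^d$. Hence $Tz=z$ on a dense set, and $T=\mathrm{id}$. Lemma A.9 gives $C\subset H$, so $H=\mathbb R^{d_A}$ and $h$ is affine.

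(b) By Lemma A.9 with $C=\mathbb R^{d_A}$, it suffices to show that $G(\mathbb R^d)$ is trivial. Consider the $\sigma$-finite measure $\mu(db,dz)=db\,P_b(dz)$. By Fubini's theorem, its $z$-marginal is Lebesgue measure, and the conditional law of $b$ given $z$ is that of $z-V$. If $T\in G(\mathbb R^d)$, then $(b,z)\mapsto(b,Tz)$ preserves $\mu$. By uniqueness of conditional laws, $Tz-V$ and $z-V$ have the same law for almost every $z$. Hence $T=\mathrm{id}$. ∎

### A.2 Causal Effect Identifiability

**Proof of Corollary 2.6.** We keep the normalization $a_0=0$, translating $l$ accordingly. The model gives $\mathbb E[Y\mid X,A]=f_0(Z)+l(Z-M_0A)$. The support of $(Z,A)$ is $\mathbb R^d\times\mathcal A$, so (5) and continuity imply

$$\tilde f(h(z))+\tilde l(h(z)-Wa)=f_0(z)+l(z-M_0a)\qquad(z\in\mathbb R^d,\ a\in\mathcal A).$$

For $a\in\mathcal A\cap H$ we have $h(z)-Wa=h(z-M_0a)$, and thus

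$$\Delta(z)=(l-\tilde l\circ h)(z-M_0a).$$

Comparing with $a=0$ gives $\Delta(z)=\Delta(z-M_0a)$. Under Theorem 2.3 we have $\mathcal A\subset H$, so $\Delta$ is $\Gamma$-periodic. Under Theorem 2.4 we have $E\subset\mathcal A\cap H$, so $\Delta$ has a dense group of periods and is constant.

Conversely, let $\Delta$ be continuous and $\Gamma$-periodic. Then $\Delta(Z)=\Delta(V)$ almost surely, so replacing $(f_0,l)$ by $(f_0+\Delta,l-\Delta)$ leaves $Y$ unchanged. If $\Gamma$ is not dense, $\Delta(z)=\sin(2\pi\,\xi\cdot z)$ is a nonconstant choice. This holds for every noise law and every support, which also proves the last claim of Remark 2.7. ∎

### A.3 Latent Estimation

**Proof of Theorem 3.1.** Place the matching instrument at a uniformly random position in the batch. Then (6) is the cross-entropy for predicting this position. Its posterior probabilities are proportional to $p(Z-M_0A_i)$. The triple $(g_0^{-1},M_0,\log p)$ realizes this posterior, so it is a minimizer, and every minimizer realizes the same posterior almost surely.

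Fix a minimizer and put $h=\phi\circ g_0$. Taking ratios of posterior probabilities and using continuity gives a function $\alpha$ such that

$$\psi(h(z)-Wa)=\log p(z-M_0a)+\alpha(z)\qquad(z\in\mathbb R^d,\ a\in\mathcal A).\tag{10}$$

Let $B=M_0E$ and $e\in E$, and let $z$ satisfy (9). Since $h$ is onto, there is $z'$ with $h(z')=h(z)+We$. For $c\in E$, apply (10) at $(z',c+e)$ and at $(z,c)$. The left sides agree, so

$$\log p(z'-M_0e-M_0c)+\alpha(z')=\log p(z-M_0c)+\alpha(z).$$

Subtracting the case $c=0$ gives $\Lambda_B(z'-M_0e)=\Lambda_B(z)$, and hence $z'=z+M_0e$.

Thus $h(z+M_0e)=h(z)+We$ for almost every $z$, and by continuity for all $z$. Since $M_0E$ generates a dense subgroup, Lemma A.9(b) shows that $h$ is an invertible affine map. ∎

## B Examples

**Proof of Proposition 4.1.** Put $B=M_0\mathcal A$. In each part it suffices to construct a map $h$ of the stated kind that preserves every $P_b$ with $b\in B$.

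(a) Let $U$ be the unit ball. Choose a smooth positive density that vanishes at infinity and is constant on a ball containing $U-B$. Let $h$ rotate the first two coordinates of $z$ through the angle $\chi(|z|^2)$, where $\chi$ is a nonzero smooth function with compact support in $(0,1)$. This nonaffine diffeomorphism preserves volume, maps $U$ onto itself, and is the identity outside $U$. Each $P_b$ has constant density on $U$, so $h$ preserves it.

(b) Choose linear coordinates $z=(s,t,y)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$ and $\eta>0$ such that the first coordinates of distinct points of $B$ differ by more than $3\eta$. Put $\sigma(t)=\eta/(1+e^{-t})$, and define

$$U=\{0<s<\eta\},\qquad U'=\{2\eta<s<3\eta\},\qquad T(s,t,y)=(2\eta+\sigma(t),\ \sigma^{-1}(s),\ y).$$

The map $T:U\to U'$ is an analytic diffeomorphism. Its graph is closed in $\mathbb R^d\times\mathbb R^d$, because $|\sigma^{-1}(s)|\to\infty$ as $s$ tends to $0$ or $\eta$.

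The slabs $U-b$ and $U'-b$, for $b\in B$, are pairwise disjoint. Identify $z-b$ with $Tz-b$ for all $z\in U$ and $b\in B$. The quotient map is open and the equivalence relation is closed. The quotient $\mathcal M$ is therefore a Hausdorff, second countable analytic manifold, and the quotient map is a local analytic diffeomorphism.

Define

$$p_0(s,t,y)=\rho(s)\,\sigma'(t+c(s))\,e^{-|y|^2}.$$

Here $\rho$ is positive, continuous, integrable and vanishes at infinity, and $c$ is bounded and continuous. For each $b=(b_1,b_2,b_3)\in B$, we require $\rho=1$ and $c=b_2$ on $[-b_1,3\eta-b_1]$. Since $|\det DT|=\sigma'(t)/\sigma'(\sigma^{-1}(s))$,

$$p_0(Tz-b)\,|\det DT(z)|=p_0(z-b)\qquad(z\in U,\ b\in B).\tag{11}$$

Hence $p_0\,dz$ descends to a positive continuous density on $\mathcal M$.

Every such manifold has a closed analytic embedding in a Euclidean space [Grauert, 1958]. In particular, it carries a positive analytic density. Moreover, continuous functions on it are uniform limits of analytic ones, by Tietze extension and Whitney [1934]. Apply this approximation to the logarithm of the ratio of the two densities. We obtain an analytic density on $\mathcal M$ that is within a factor 2 of the continuous one.

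Pull this density back to $\mathbb R^d$ and normalize it. The result $p$ satisfies Assumption 2.2, because $p_0$ is integrable and vanishes at infinity. It also satisfies (11). Let $h$ equal $T$ on $U$, $T^{-1}$ on $U'$, and the identity elsewhere. Then $h$ preserves each $P_b$. It is the identity on one open set and has no fixed point in another, so it is not almost everywhere affine. ∎

## C Related Work

The model (1) is that of Saengkyongam et al. [2024] and Anonymous [2025]. Gao and Sick [2026] obtain affine identification for homeomorphic mixing in a related dynamical model, with Gaussian scale-mixture innovations and conditional means that fill an open ball.

Describing indeterminacies through maps that preserve all latent laws follows Xi and Bloem-Reddy [2023]. Cancelling the mixing through likelihood ratios is standard in nonlinear ICA. Ahuja et al. [2022] identify encoders up to the equivariances of latent mechanisms, using paired observations. In our setting there are no pairs, and the main work is to derive equivariance from finitely many distributions.

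For an observed treatment, Torgovitsky [2015] and D'Haultfœuille and Février [2015] show that discrete instruments can identify triangular models. The latter argue through the orbits of a group generated by the first stage, and Corollary 2.6 is an instance of that idea.

Three further ingredients have earlier counterparts. The stabilization of ranks in Lemma A.3 is modelled on nonlinear observability [Hermann and Krener, 1977]. The dimension count in Lemma A.10 follows Sontag [2002] and Amir et al. [2023]. Proposition 2.5(b) is close to the classical theory of translation experiments [Torgersen, 1972]. Our main contribution is Theorem A.8, which is uniform over the noise and the shifts, together with the characterization in Theorem 2.3 that follows from it.
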